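# Random-matrix universality without random gates: monitored systems in the weak-measurement limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a quantum system that evolves under one fixed unitary and is weakly measured after each time step, so that the measurement outcomes are the only source of randomness. We assume that the unitary has nondegenerate gaps, and that the matrix elements of the measured observables between its eigenstates satisfy a mixing condition. We let the measurement strength tend to zero, and then let the Hilbert space dimension tend to infinity. In this limit we prove that the normalized singular values of the Kraus operators obey the same law as in the monitored Haar-random quantum dot, both for uniformly random outcomes and under the Born rule. The leading Lyapunov exponents are equally spaced, except that the Born rule doubles the first spacing.

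We verify the mixing condition for two classes of lattice systems in any spatial dimension. The first consists of qubits in an inhomogeneous transverse field, with local interactions of small but size-independent strength and with $\hat Z$ measured on every qubit. The second consists of qudits of large fixed dimension with a complete set of single-site observables measured, and includes almost every nearest-neighbour Hamiltonian. For these systems we thereby prove a weak-measurement form of the universality conjecture of Bulchandani, Sondhi and Chalker.

## I. Introduction

The level statistics of a chaotic quantum system are believed to be those of a random matrix, although its Hamiltonian contains nothing random. Bulchandani, Sondhi and Chalker [1] proposed a counterpart of this statement for monitored systems. In the entangling phase, a mixed state purifies over a time $\tau_{\rm P}$ that is exponentially long in the system size [2,3]. Reference [1] solved this process for a "quantum dot" in which measurements alternate with independent Haar-random unitaries on the whole Hilbert space. For weak measurements, the Kraus operators of the dot perform isotropic Brownian motion [4] and have equally spaced Lyapunov exponents. The authors conjectured that the resulting singular-value statistics are universal, in particular for spatially local systems.

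De Luca, Liu, Nahum and Zhou [5] gave a replica argument for this universality, and identified distinct classes for independent outcomes and for the Born rule. The Born-weighted dot was solved in Ref. [6], and real and Clifford analogues appear in Ref. [7]. The same law governs long products of Ginibre matrices [8]. The closest rigorous result is that of Ahn [9], who proved it for a broad class of products of independent, unitarily invariant matrices; see Ref. [10] for the Lyapunov exponents of solvable products. In all these theorems, a fresh Haar-random unitary is effectively supplied at every step. The analogy with closed systems calls instead for a statement about an individual system.

Here we prove such a statement in the limit of weak measurements. Theorem 1 gives a sufficient condition for universality, in terms of a classical random walk on the eigenstates of a fixed unitary with nondegenerate gaps. Theorem 2 verifies this condition for the two classes of lattice systems described in the abstract. In neither class do we need to know whether the eigenstates are thermal or localized. Our main restriction is the order of limits. As in the weak-measurement model of Ref. [1], the measurement strength tends to zero at fixed system size. We do not treat the thermodynamic limit at fixed measurement strength.

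Our first step is to average over the fast unitary motion, as in microscopic studies of disordered wires [11]; a related limit of monitored dynamics is considered in Ref. [12]. This produces a matrix Brownian motion that is far from isotropic. Its variance profile may be very sparse, and the diagonal matrix elements of the observables put a classical signal into the measurement record. We condition on this signal and follow finitely many vectors, in an inner product weighted by the future signal. Their Gram matrix is a martingale, whose covariance we show to be isotropic on times much shorter than $\tau_{\rm P}$. Along the way we use a particle representation of moments similar to the inclusion process [14], and Birkhoff's contraction theorem as it is used in filtering theory [15]. Markov-chain conditions on variance profiles also appear in work on the spectral edge of Hermitian random matrices [13].

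Section II defines the model, states the criterion and applies it to lattice systems. Section III proves the criterion, proceeding from short to long times. Section IV discusses what remains open.

## II. Weak measurements of a fixed unitary

### A. Kraus operator ensembles

Let $U$ be a unitary on $\mathbb C^N$, with $U|i\rangle=e^{\mathrm i\theta_i}|i\rangle$. We call $U$ *nonresonant* if the differences $\theta_i-\theta_j$, $i\ne j$, are all distinct modulo $2\pi$. Let $A_1,\dots,A_\nu$ be Hermitian observables. A measurement of $A_a$ with small strength $\epsilon$ and outcome $m=\pm1$ is described by
$$
P_{a,m}=\frac{\cos\epsilon A_a+m\sin\epsilon A_a}{\sqrt2}.\tag{1}
$$
One time step consists of $U$, followed by measurements of $A_1,\dots,A_\nu$ in that order. The Kraus operator $K_{\mathbf m}(t)$ is the ordered product of these operators over $t$ steps with record $\mathbf m$, and $\sigma_1(t)\ge\sigma_2(t)\ge\cdots$ are its singular values. A maximally mixed initial state evolves into a state with spectrum
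$$
\pi_{\mathbf m}(t)=\Big(\sigma_n^2(t)\Big/\sum_l\sigma_l^2(t)\Big)_{n\geq1},\tag{2}
$$
which we pad with zeros and regard as an element of $\ell^2$.

We consider two ensembles, labelled by $\chi$. In the *forced* ensemble ($\chi=0$) the outcomes are independent and uniform. In the *Born* ensemble ($\chi=1$) the record has probability $N^{-1}\operatorname{Tr}K_{\mathbf m}^\dagger K_{\mathbf m}$. Both are stationary, because $\sum_{\mathbf m} K_{\mathbf m}^\dagger K_{\mathbf m}=\sum_{\mathbf m} K_{\mathbf m}K_{\mathbf m}^\dagger=1$. The Lyapunov exponents $\lambda_n=\lim_{t\to\infty}t^{-1}\mathbb E\log\sigma_n(t)$ therefore exist in both, by subadditivity.

### B. The Haar-random quantum dot

In units of its purification time, the weakly measured dot of dimension $k$ obeys the Itô equation
$$
dK^{(k)}_x=\Big(\tfrac12\,d\mathsf H_x-\tfrac k8\,dx\Big)K^{(k)}_x,\qquad K_0^{(k)}=1,\tag{3}
$$
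where $\mathsf H$ is a GUE Brownian motion with $\mathbb E|(\mathsf H_x)_{ij}|^2=x$. Up to a common shift, the logarithms $z_n$ of the singular values have density proportional to [1,4]
$$
e^{-2|z|^2/x}\prod_{j<l}(z_j-z_l)\sinh(z_j-z_l).\tag{4}
$$
This is the forced ensemble. In the Born ensemble, paths are weighted by the martingale $k^{-1}\operatorname{Tr}K^{(k)\dagger}_xK^{(k)}_x$, which multiplies Eq. (4) by $\sum_ne^{2z_n}$. In either case, $\pi^{(k)}(x)$ denotes the normalized squared singular values.

### C. A criterion for universality

Set $w_{ii}=0$ and
$$
w_{ij}=\sum_a|\langle i|A_a|j\rangle|^2\quad(i\ne j),\qquad f_i=\big(\langle i|A_a|i\rangle\big)_a\in\mathbb R^\nu.
$$
Let $\eta$ be the largest of the numbers $w_{ij}$ and $|f_i|^2$, and let $\Delta=\max_i\sum_jw_{ij}$. Let $\mathsf p_t(i,j)$ be the transition kernel of the continuous-time random walk on eigenstates with jump rates $w_{ij}$. We say that *condition* $\mathrm M(c)$ holds if, for some $T>0$ and all $i,j$,
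$$
N^{-1-c}\le\mathsf p_T(i,j)\le N^{-1+c},\qquad \eta T\le c\log N,\qquad \Delta T\le N^c.\tag{5}
$$

**Theorem 1.** *There is an absolute constant $c_0>0$ with the following property. Consider a sequence of nonresonant systems with $N\to\infty$ that satisfy $\mathrm M(c_0)$, and fix either ensemble. There are numbers $\Gamma_N$, with $N^{-1.01}\le T\Gamma_N\le N^{-0.99}$ for large $N$, such that the following hold for $\tau_{\rm P}=(\epsilon^2\Gamma_N)^{-1}$ in the limit $\epsilon\to0$ followed by $N\to\infty$.*

*(a) The finite-dimensional distributions of $\pi^{(k)}$ converge as $k\to\infty$ to those of a process $\pi$. Those of $x\mapsto\pi_{\mathbf m}(\lfloor x\tau_{\rm P}\rfloor)$, $x>0$, converge to the same limit.*

*(b) For every fixed $n\ge1$,*
$$2\tau_{\rm P}(\lambda_n-\lambda_{n+1})\to1+\chi\,\delta_{n1}.$$

*(c) If moreover $N\mathsf p_T(i,j)\to1$ uniformly and $\eta T\log N\to0$, then $\Gamma_N\sim4N^{-2}\sum_a\operatorname{Tr}A_a^2$.*

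The iterated limit means that $\lim_{N\to\infty}\limsup_{\epsilon\to0}$ of the error is zero.

The limit $\pi(x)$ is nondegenerate. By Theorem 1.3 of Ref. [9], each $\sigma_n^2(K^{(k)}_x)/k$ converges in law to a positive random variable, while the Born weight $k^{-1}\operatorname{Tr}K^{(k)\dagger}_xK^{(k)}_x$ has second moment at most $e^x$. Hence every coordinate of $\pi(x)$ is almost surely positive in both ensembles. It follows from (a) that the Rényi entropies of order greater than one converge in law to finite, universal limits.

Part (c) is the formula found for the dot in Ref. [1]. If the walk has spectral gap $g$, we may take $T=2g^{-1}\log N$. All hypotheses on the observables then hold if $\eta/g=o(\log^{-2}N)$ and $\Delta/g=N^{o(1)}$. Eigenstate thermalization suggests such bounds even for a single traceless observable in a chaotic Floquet system.

### D. Spatially local systems

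Consider $L$ sites of dimension $q$, so that $N=q^L$. For qubits, $\hat X_y,\hat Y_y,\hat Z_y$ are the Pauli operators at site $y$. We call $V=\sum_SV_S$, with $V_S$ Hermitian and supported on $S$, a *$(J,z)$-local interaction* if two conditions hold for every $y$. First, $\sum_{S\ni y}\|V_S\|\le J$. Second, the union $\mathcal N(y)$ of the supports $S$ containing $y$ has at most $z$ sites.

**Theorem 2.** *There are positive constants $J_0(z)$, $q_0$ and $c_1$ such that a nonresonant $U$ satisfies $\mathrm M(c_0)$, for all large $L$ and with $T$ independent of $L$, in each of the following cases.*

*(i) The sites are qubits, the observables are the $\hat Z_y$, and $U=e^{-\mathrm iH}$ with $H=\sum_yh_y\hat X_y+V$. The empirical distribution of the fields $h_y\in[1,2]$ tends to the uniform distribution, and $V$ is $(J_0(z),z)$-local.*

*(ii) The site dimension $q\ge q_0$ is fixed and $U$ is otherwise arbitrary. The observables at each site are $q^{-1/2}$ times a Hilbert–Schmidt orthonormal basis of the traceless Hermitian matrices.*

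*(iii) The sites are qubits, the observables are all the $\hat X_y,\hat Y_y,\hat Z_y$, and $\eta\le c_1L$.*

*In each case Theorem 1(a,b) applies, and $\epsilon^2\tau_{\rm P}$ grows exponentially with $L$.*

Nonresonance is generic. Huang [16, Theorem 2 and Appendices B and C] showed that, among nearest-neighbour qudit Hamiltonians on a chain or a box, degenerate gaps occur only on the zero set of a nonzero polynomial in the couplings. The same holds within the Ising family
$$
H=\sum_yh_y\hat X_y+\sum_yg_y\hat Z_y+\sum_{\langle yy'\rangle}J_{yy'}\hat Z_y\hat Z_{y'}.\tag{6}
$$
If $H$ has nondegenerate gaps, then $e^{-\mathrm iuH}$ is nonresonant for all but countably many $u$. By Fubini's theorem, $e^{-\mathrm iH}$ is nonresonant for almost every $H$ in these families. Thus (ii) applies to almost every nearest-neighbour Hamiltonian. Likewise, (i) applies almost surely to Eq. (6) with independent couplings, where $h_y$ is uniform on $[1,2]$ and $g_y,J_{yy'}$ are uniform on a small fixed interval around zero.

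*Proof of Theorem 2.* Identify a function $g$ on eigenstates with a diagonal operator, and define norms and entropies using the normalized trace. The Dirichlet form of the walk is
$$
\mathcal E(g)=\frac1{2N}\sum_{i,j}w_{ij}(g_i-g_j)^2=\frac12\sum_a\|[A_a,g]\|_2^2.
$$
Suppose that the logarithmic Sobolev inequality $\operatorname{Ent}(g^2)\le C_*\mathcal E(g)$ holds. Then, for $g\ge0$ and $T\ge\frac{C_*}4\log\frac{r'-1}{r-1}$,

- $\|\mathsf p_Tg\|_{r'}\le\|g\|_r$ if $1<r<r'$ [17, Theorem 3.5];
- $\|\mathsf p_Tg\|_{r'}\ge\|g\|_r$ if $r'<r<1$ [18, Theorem 1.10].

Take $g=N\mathbf 1_{\{j\}}$, $1/r=1\mp c_0/2$ and $r'=\pm2/c_0$. This gives the first condition in Eq. (5) with $T=CC_*$, where $C$ denotes an absolute constant.

Let $E_y$ be the channel that replaces site $y$ by the maximally mixed state, and let $\mathcal D(g)=\sum_y\|g-E_yg\|_2^2$. Corollary 3.1 of Ref. [19] gives
$$
\operatorname{Ent}(g^2)\le C\log q\;\mathcal D(g)\tag{7}
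$$
for all positive operators $g$ and all $L$.

In case (ii), completeness of the basis gives $\mathcal E=\mathcal D$ and $\Delta\le L$, so we may take $T=C\log q$. Each single-site partial trace of $|j\rangle\langle i|$ has unnormalized Hilbert–Schmidt norm at most one, so $\eta\le L/q$. Hence $\eta T\le Cq^{-1}\log N$, which suffices for large $q$. In case (iii), $\mathcal E=4\mathcal D$ and $\Delta\le3L$, and the same argument applies.

In case (i), write $J=J_0(z)$. Fix two eigenstates $i,j$, possibly equal, with energy difference $\omega$, so that $[H,O]_{ij}=\omega O_{ij}$. The operators $S^\pm=(\hat Z_y\mp\mathrm i\hat Y_y)/2$ satisfy $(\omega\mp2h_y)S^\pm_{ij}=[V,S^\pm]_{ij}$. Therefore
$$|(\hat Z_y)_{ij}|\le \frac{4J}{\big||\omega|-2h_y\big|}.$$
For large $L$, the denominator is below $\sqrt J$ at no more than $2\sqrt JL$ sites, uniformly in $\omega$. Thus $\eta\le(2\sqrt J+16J)L$. Also $\Delta\le L$.

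It remains to bound $C_*$ by an absolute constant. Dropping the site label, we have
$$
\omega\hat Z_{ij}=-2\mathrm ih\hat Y_{ij}+[V,\hat Z]_{ij},\qquad \omega\hat Y_{ij}=2\mathrm ih\hat Z_{ij}+[V,\hat Y]_{ij}.
$$
Using the first identity when $|\omega|\le2h$ and the second otherwise gives
$$
|\hat Y_{ij}|^2\le2|\hat Z_{ij}|^2+\tfrac12|[V,\hat Z]_{ij}|^2+\tfrac12|[V,\hat Y]_{ij}|^2.
$$
An operator $O$ supported in $\mathcal N(y)$ commutes with $\prod_{y'\in\mathcal N(y)}E_{y'}g$. Hence $\|[O,g]\|_2^2\le4\|O\|^2\sum_{y'\in\mathcal N(y)}\|g-E_{y'}g\|_2^2$. Multiplying the last display by $(g_i-g_j)^2/N$ and summing over $i,j$, we find
$$
\|[\hat Y_y,g]\|_2^2\le2\|[\hat Z_y,g]\|_2^2+16J^2\sum_{y'\in\mathcal N(y)}\|g-E_{y'}g\|_2^2.
$$
Expansion in Pauli operators gives $\|[\hat Y_y,g]\|_2^2+\|[\hat Z_y,g]\|_2^2\ge4\|g-E_yg\|_2^2$. Summing over $y$ yields $4\mathcal D\le6\mathcal E+16J^2z\,\mathcal D$. So $\mathcal D\le2\mathcal E$ when $16J^2z\le1$, and Eq. (7) bounds $C_*$. Taking $J$ small then gives $\eta T\le c_0\log N$. ∎

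## III. Dynamics of singular values

### A. Mapping to Brownian motion with a variance profile

We now prove Theorem 1. Replacing $A_a$ by $\sqrt TA_a$ and $\epsilon$ by $\epsilon/\sqrt T$, we set $T=1$. Since $\mathsf p_1(i,i)\ge\exp(-\sum_jw_{ij})$, condition $\mathrm M(c)$ gives
$$
\eta\le c\log N,\qquad(1-c)\log N\le\sum_jw_{ij}\le N^c.\tag{8}
$$

Let $\Omega_t$ be a Hermitian matrix with zero diagonal, whose entries above the diagonal are independent complex Brownian motions with $\mathbb E|\Omega_{ij}|^2=w_{ij}t$. Let $B$ be an independent standard Brownian motion in $\mathbb R^\nu$. Define
$$
dK_t=\big(d\Xi_t-\tfrac12D\,dt\big)K_t,\qquad\Xi_t=\Omega_t+\operatorname{diag}(f_i\cdot B_t),\tag{9}
$$
with $K_0=1$ and $D=\operatorname{diag}(\sum_jw_{ij}+|f_i|^2)$, so that $(d\Xi)^2=D\,dt$. Write $K_{s,t}=K_tK_s^{-1}$.

We will twice use the following stability theorem [20]. Suppose that driving semimartingales with uniformly small jumps converge in law, and that their brackets and the total variations of their drifts are tight. Then the solutions of an equation with smooth coefficients also converge in law, provided that the initial conditions converge to a constant and the limiting solution does not explode.

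**Lemma 3.** *Fix $N$ and put $n=\lfloor t/\epsilon^2\rfloor$. In the forced ensemble, the process $2^{\nu n/2}U^{-n}K_{\mathbf m}(n)$ converges in law to $K_t$ as $\epsilon\to0$. For bounded $t$, all moments of this matrix and of its inverse are bounded uniformly in small $\epsilon$.*

*Proof.* The matrix is a product of independent factors
$$1+\epsilon mA_a(l)-\tfrac12\epsilon^2A_a(l)^2+O(\epsilon^3),\qquad A_a(l)=U^{-l}A_aU^l.$$
By nonresonance, the average over $l$ of $\sum_aA_a(l)_{ij}A_a(l)_{i'j'}$ is $w_{ij}$ if $i'=j\ne i=j'$, is $f_i\cdot f_{i'}$ if $i=j$ and $i'=j'$, and is zero otherwise. The sum of the first-order terms therefore converges to $\Xi_t$ by the functional central limit theorem, and the sum of the remaining terms converges to $-Dt/2$. The stability theorem gives the convergence. Since the first-order terms have mean zero, each factor multiplies a given even moment of the Hilbert–Schmidt norm by at most $1+O(\epsilon^2)$. The same holds for inverses. ∎

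The moment bounds allow Born weights to pass to the limit, so we may work with Eq. (9).

Fix a horizon $t_*$, an integer $k$, and an $N\times k$ isometry $W_0$ with first column $\psi$. This isometry is either deterministic, or Haar distributed independently of the noise. Let $\mathbb P$ be the resulting law, and set
$$
W_t=K_tW_0,\qquad \mathbf P=\|K_{t_*}\psi\|^{2\chi}\,\mathbb P.
$$
The corresponding expectations are $\mathbb E$ and $\mathbf E$. For Haar-distributed $W_0$, the following fact also holds in discrete time:

**(H)** Under $\mathbf P$, the noise has the forced or Born law according to $\chi$. Given the noise, $W_0$ has density $(N\|K_{t_*}\psi\|^2/\operatorname{Tr}K_{t_*}^\dagger K_{t_*})^\chi$ with respect to Haar measure, and this density has second moment at most $2$.

Many of our estimates lose a small power of $N$. We call a random variable $\Lambda\ge0$ *tame* if, for every $\kappa>0$ and $p\ge1$, there is a $c>0$ **independent of $k$** such that $\mathrm M(c)$ implies
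$$
\|\Lambda\|_{L^p(\mathbf P)}\le N^\kappa\qquad\text{for }N\ge N_0(k,\kappa,p).
$$
This bound must be uniform in the system, the times, the horizon and the initial data. The symbol $\Lambda$ denotes a tame variable that may change from line to line. Tameness is preserved by sums, by products and by multiplication with $\Delta$ or with constants $C_k$. It is also preserved by maxima over $N^2$ uniformly tame variables, as one sees by increasing $p$.

An event is *negligible* if $N$ times its indicator is tame. Its probability is then below any prescribed power of $N$ once $c$ is small. In particular, $\{\Lambda>N^\kappa\}$ is negligible for each fixed $\kappa>0$. The final arguments use only finitely many pairs $(\kappa,p)$, and these determine $c_0$.

Let $W_i=\langle i|W_t$ be the rows of $W_t$. Put $\varrho_i=W_i^\dagger W_i$ and $n_i=\operatorname{Tr}\varrho_i$. Itô's formula gives
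$$
d\varrho_i=\sum_jw_{ij}(\varrho_j-\varrho_i)\,dt+2\varrho_i\,f_i\cdot dB+\sum_jdm_{ij},\tag{10}
$$
where $dm_{ij}=dm_{ji}=W_i^\dagger\,d\Omega_{ij}W_j+\mathrm{h.c.}$ Martingales belonging to different pairs $\{i,j\}$ are orthogonal. With $F$ the swap on $\mathbb C^k\otimes\mathbb C^k$,
$$
dm_{ij}\otimes dm_{ij}=w_{ij}(\varrho_i\otimes\varrho_j+\varrho_j\otimes\varrho_i)F\,dt.\tag{11}
$$

### B. Very short times: delocalization

For a subspace $E$ with orthogonal projection $\Pi_E$, let
$$\delta(E)=\max_i\langle i|\Pi_E|i\rangle=\max_{u\in E,\,\|u\|\le1}\|u\|_\infty^2.$$

**Lemma 4.** *Let $K=K_{s,t}$ with $0<t-s\le1$. Let $E$ be a fixed subspace and $v\perp E$ a fixed unit vector. The following hold under $\mathbb P$.*

*(i) $\|Kv\|^{\pm1}$ are tame, and*
$$\operatorname{dist}(Kv,KE)^{-2}\le\Lambda\exp\Big(4\Delta\int_s^t\delta(K_{s,u}E)\,du\Big).$$

*(ii) If $t-s=1$, then $N|K_{ij}|^2$ and $N\|Kv\|_\infty^2$ are tame.*

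*Proof.* (i) Since $d(W^\dagger W)=2W^\dagger d\Xi\,W$, we have
$$d\log\det W^\dagger W=2\operatorname{Tr}(\Pi\,d\Xi)-2\operatorname{Tr}(\Pi\,d\Xi\,\Pi\,d\Xi),$$
where $\Pi$ projects onto the range of $W$. Apply this to the evolutions of $E$ and $E\oplus\mathbb Cv$, and subtract. If $\Pi$ refers to the smaller space and $e$ is its unit normal inside the larger one, then
$$
d\log\operatorname{dist}^2=2e^\dagger d\Xi\,e-2(e^\dagger d\Xi\,e)^2-4e^\dagger d\Xi\,\Pi\,d\Xi\,e.
$$
Here $(e^\dagger d\Xi\,e)^2\le2\eta\,dt$, and
$$
e^\dagger d\Xi\,\Pi\,d\Xi\,e\le\Big(\sum_{i,j}w_{ij}\Pi_{ii}|e_j|^2+\eta\Big)dt\le(\Delta\delta+\eta)\,dt.
$$
The martingale term has bracket at most $8\eta\le8c\log N$, so its exponential and the inverse of that exponential are tame. This proves the distance bound. The case $E=0$ gives the claim about $\|Kv\|$.

(ii) For a single column $n_i=|K_{ij}|^2$, let $\phi(i_1,\dots,i_r)=\mathbb E\,n_{i_1}\cdots n_{i_r}$. Equations (10) and (11) give
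$$
\partial_t\phi=\mathcal L_0\phi+\sum_{a<b}\Big[(4f_{i_a}\!\cdot f_{i_b}+2w_{i_ai_b})\phi+\delta_{i_ai_b}\sum_lw_{i_al}\big(\phi|_{i_a\to l}+\phi|_{i_b\to l}\big)\Big],\tag{12}
$$
where $\mathcal L_0$ generates $r$ independent walks. Thus $\phi$ is an expectation over $r$ independent walks started at $j$, restricted to end at $(i_1,\dots,i_r)$, of a positive weight. This weight is a factor of at most $e^{3r^2\eta}$, times a factor of at most $r$ for each jump onto an occupied site. Such jumps occur at total rate at most $r^2\eta$, so the weight has $m$th moment at most $e^{C(r,m)\eta}$. Hölder's inequality gives
$$
\mathbb E|K_{ij}|^{2r}\le e^{C(r,m)\eta}\,\mathsf p_1(i,j)^{r(1-1/m)}.
$$
Choosing $m$ large and then $c$ small shows that $N|K_{ij}|^2$ is tame.

Given $B$, the law of $K$ is invariant under conjugation by diagonal unitaries. Averaging over their phases gives the Khintchine bound
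$$
\mathbb E\big[|(Kv)_i|^{2r}\,\big|\,B\big]\le r!\;\mathbb E\Big[\Big(\sum_j|K_{ij}|^2|v_j|^2\Big)^r\,\Big|\,B\Big].\tag{13}
$$
Minkowski's inequality now shows that $N\|Kv\|_\infty^2$ is tame. ∎

These moment bounds hold conditionally on $W_0$ and the noise before time $s$, so $E$ and $v$ may depend on those data. They also hold under $\mathbf P$. Indeed, the conditional density on $[s,t]$ is $(\|K_t\psi\|/\|K_s\psi\|)^{2\chi}$, and we may combine (i) with the Cauchy–Schwarz inequality. We use the same transfer for other functions of the noise in a window of length at most one.

**Lemma 5.** *Let $\delta_t=\delta(\operatorname{range}W_t)$. For every $W_0$ and every $t\ge2k$, $N\delta_t$ is tame.*

*Proof.* Let $E^j_u$ be the span of the first $j$ columns of $W_u$, and let $\delta^j_u=\delta(E_u^j)$, with $\delta^0_u=0$. We claim that, for $u\ge1$,
$$
\delta^j_u\le\Lambda_u\big(\delta_u^{j-1}+N^{-1}\big)\exp\Big(4\Delta\int_{u-1}^u\delta^{j-1}\Big),\tag{14}
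$$
$$
\delta^j_u\le\Lambda_uN^{-1}\exp\Big(4\Delta\int_{u-1}^u\delta^{j}\Big).\tag{15}
$$
Write $K=K_{u-1,u}$. For Eq. (14), let $v$ be the unit normal to $E^{j-1}_{u-1}$ in $E^j_{u-1}$. The entries of the corresponding normal at time $u$ are at most
$$\frac{\|Kv\|_\infty+(\delta_u^{j-1})^{1/2}\|Kv\|}{\operatorname{dist}(Kv,E_u^{j-1})},$$
and Lemma 4 applies. For Eq. (15), take an orthonormal basis $v_l$ of $E^j_{u-1}$. If $\sum_lc_lKv_l$ is a unit vector, then $1/|c_l|$ is at least the distance from $Kv_l$ to the span of the other $Kv_{l'}$. That span evolves inside $E^j$, so Lemma 4 applies again.

Choose one $\Lambda_u\ge1$ that serves for all $j\le k$. Outside a negligible event, $\int_{t-2k+1}^t\Lambda_u^2\,du\le N^{1/2}$. In that case we show by induction on $j$ that
$$\delta_u^j\le2\Lambda_u/N\qquad\text{for }t-2(k-j)\le u\le t.$$
Given the statement for $j-1$, Eq. (14) yields $\delta^j_u\le6\Lambda_u^2/N$ for $u\ge t-2(k-j)-1$. The exponential in Eq. (15) is then at most $2$ on the required interval, which gives the statement for $j$. On the negligible event we use $\delta_t\le1$. ∎

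Equation (15) prevents losses from accumulating with $j$. This is why one constant $c_0$ works for all $k$.

### C. Conditioning on the classical signal

Let $\mathcal F_t$ be generated by $W_0$, the *whole* path $B$, and $\Omega$ up to time $t$. Write $\mathbb E_s=\mathbb E[\,\cdot\,|\mathcal F_s]$ and $\|\cdot\|_{p,s}=(\mathbb E_s\|\cdot\|^p)^{1/p}$. Multiplying $W_i$ by $\exp(-f_i\cdot B_t+|f_i|^2t)$ removes $dB$ from its equation, so we may treat $B$ as a fixed continuous path. Variation of constants in Eq. (10) gives
$$
\varrho_i(t)=\sum_jZ_{s,t}(i,j)\varrho_j(s)+\int_s^t\sum_{j<l}Z_{u,t}(i,jl)\,dm_{jl}(u).\tag{16}
$$
Here $Z(i,jl)=Z(i,j)+Z(i,l)$. In terms of the walk $\xi$ started at $j$ at time $s$,
$$
Z_{s,t}(i,j)=\mathrm E_\xi\Big[\exp\Big(\int_s^t2f_{\xi_u}\!\cdot dB_u-2|f_{\xi_u}|^2du\Big);\ \xi_t=i\Big].\tag{17}
$$
Define
$$
\beta_t(j)=\sum_iZ_{t,t_*}(i,j),\qquad G_t=\sum_i\beta_t(i)\varrho_i(t)=\mathbb E_t\big[W_{t_*}^\dagger W_{t_*}\big].
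$$
As row vectors, $\beta_s=\beta_tZ_{s,t}$. The weighted Gram matrix $G_t$ is a $\mathbb P$-martingale, and $\mathbf P$ has density $(G_t^{11})^\chi$ on $\mathcal F_t$. By Eq. (17) and Girsanov's theorem, the law of $B$ under $\mathbf P$ is that of
$$
\widetilde B_t+2\chi\int_0^tf_{\xi_u}\,du.\tag{18}
$$
Here $\widetilde B$ is a Brownian motion, and $\xi$ is an independent walk with initial distribution $|\psi_i|^2$.

Set $t_0=\lceil N^{1/100}\rceil$.

**Lemma 6.** *(i) For $0<t-s\le1$, the ratio $Z_{s,t}(i,j)/\mathsf p_{t-s}(i,j)$ and its inverse are tame. For $|t-s|\le1$, $\max\beta_s/\min\beta_t$ is tame.*

*(ii) Let $t-s\in\{t_0-1,t_0\}$. Outside a negligible event determined by $B$, the matrix $Z_{s,t}$ equals a positive rank-one matrix up to a relative error $O(N^{-10})$ in each entry.*

*Proof.* Given $\xi$, the exponent in Eq. (17) is Gaussian, with variance at most $4\eta$ and mean in $[-2\eta,0]$. Jensen's inequality over bridges of the walk gives
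$$
\mathbb E\,(Z/\mathsf p)^{\pm p}\le e^{4p^2\eta},\qquad p\ge1.\tag{19}
$$
This proves the first claim. If $t_*-t\le1$, it places $\beta_t$ within a tame factor of $1$. Otherwise, it places $\beta_t=\beta_{t+1}Z_{t,t+1}$ within a tame factor of the mean of $\beta_{t+1}$. The comparison of different times follows from $\beta_s=\beta_tZ_{s,t}$.

For (ii), let $d(Z)$ be the largest logarithm of a cross-ratio $Z(i,j)Z(i',j')/[Z(i,j')Z(i',j)]$. Birkhoff's theorem [15] states that $d(ZZ')\le\tanh(d(Z)/4)\,d(Z')$ for positive matrices. Outside a negligible event, every unit-time factor of $Z_{s,t}$ has entries within a factor $N^{1/1000}$ of $1/N$. Each factor then contracts $d$ by $1-N^{-1/500}$ or better, so $d(Z_{s,t})\le N^{-10}$. ∎

By Eqs. (11) and (16), $dG\otimes dG=Q_t\,dt$, where
$$
Q_t=\sum_{i,j}w_{ij}\big(\beta_t(i)+\beta_t(j)\big)^2(\varrho_i\otimes\varrho_j)F.\tag{20}
$$
Its norm is bounded by
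$$
\gamma_t=\operatorname{Tr}(Q_tF)=\sum_{i,j}w_{ij}\big(\beta_t(i)+\beta_t(j)\big)^2n_in_j.
$$
Write $G_t=R_t^\dagger R_t$, with $R_t$ upper triangular and positive on the diagonal. Define $M$ by $M_0=0$ and
$$
dG_t=R_t^\dagger\,dM_t\,R_t,\qquad dM\otimes dM=\widetilde Q_t\,dt.\tag{21}
$$
Thus $\widetilde Q_t$ is Eq. (20) evaluated on the normalized frame $W_tR_t^{-1}$. That frame has $\sum_in_i\le k/\min\beta_t$ and $n_i\le\delta_t/\min\beta_t$. Hence
$$
\|\widetilde Q_t\|\le\Lambda\,\delta_t,\tag{22}
$$
with $\Lambda$ determined by $B$.

We next show that $G$ hardly moves during a time of order $t_0$.

**Lemma 7.** *Let $s\ge2k$, or let $s=0$ with $W_0$ Haar distributed. Replace $W$ by $WR_s^{-1}$, so that $G_s=1$. Outside a negligible event in $\mathcal F_s$, for $s\le t\le\min(s+2t_0,t_*)$,*
$$
\|G_t-1\|_{16,s}\le N^{-2/5},\qquad\|\gamma_t\|_{8,s}\le\Lambda_t/N,\qquad\int_s^t\mathbb E_s\gamma_u\,du\le N^{-9/10}.
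$$

*Proof.* Equation (13) and Lemma 4 give, for any initial data,
$$
\|n_i(t)\|_{16,t-1}\le\frac\Lambda N\sum_jn_j(t-1),\qquad
\|n_i(t)\|_{16,s}\le\Lambda\max_jn_j(s)\quad(t-s\le1).\tag{23}
$$
The factors $\Lambda$ are built from conditional moments of $N|K_{ij}|^2$ and $\sum_j|K_{ij}|^2$ given $B$, and are tame by Jensen's inequality. For the second of these we use that $K^\dagger$ and $K$ have the same law, since $K$ is a limit of products of independent, identically distributed Hermitian matrices.

Let $\mu$ be the supremum of $\|G_t-1\|_{16,s}$ over the interval. It is finite, because given $B$ the evolution is linear with bounded coefficients. We have
$$\|\gamma_t\|_{8,s}\le4N\Delta(\max\beta_t)^2\max_i\|n_i(t)\|_{16,s}^2.$$
For $t\ge s+1$, use the first bound in Eq. (23) and $\sum_jn_j\le\operatorname{Tr}G/\min\beta$. For $t<s+1$, use the second bound and $n_j(s)\le\delta_s/\min\beta_s$. Here $N\delta_s$ is tame, by Lemma 5 or by the Haar distribution of $W_0$. In both cases
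$$\|\gamma_t\|_{8,s}\le\Lambda_t(1+\mu)^2/N,$$
with $\Lambda_t$ measurable with respect to $\mathcal F_s$.

Outside a negligible event, $\int\Lambda_t\,dt\le N^{1/20}$. The Burkholder–Davis–Gundy inequality then gives
$$\mu\le C_k\Big(\int\|\gamma_t\|_{8,s}\,dt\Big)^{1/2}\le C_k(1+\mu)N^{-19/40}.$$
All three bounds follow. ∎

Lemmas 6 and 7 hold with the same proofs if $\beta$ is defined using an earlier horizon than the one in $\mathbf P$.

### D. Short times: emergence of isotropy

The next result is the central step. It shows that the conditional mean of $\widetilde Q_t$ is invariant under $U(k)$, up to an error much smaller than $\widetilde Q_t$ itself.

**Proposition 8.** *There are nonnegative functionals $a_t,b_t$ of the increments of $B$ on $[t-t_0,t+t_0]$ with the following properties. They are time translates of fixed functionals that do not depend on $k$, $W_0$ or $t_*$. The variables $(Na_t)^{\pm1}$ and $Nb_t$ are tame. For $2t_0\le t\le t_*-t_0$ and large $N$,*
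$$
\mathbf E\,\big\|\mathbf E[\widetilde Q_t\,|\,\mathcal F_{t-t_0}]-a_tF-b_t\big\|\le N^{-5/4}.
$$

*Proof.* By Eqs. (11) and (16), the correlation $C_t(i,i')=\mathbb E_s[\varrho_i(t)\otimes\varrho_{i'}(t)]$ solves the Volterra equation
$$
\begin{aligned}
C_t(i,i')={}&(Z_{s,t}\varrho(s))_i\otimes(Z_{s,t}\varrho(s))_{i'}\\
&+\int_s^t\sum_{j,l}w_{jl}\,Z_{u,t}(i,jl)\,Z_{u,t}(i',jl)\,C_u(j,l)F\,du.
\end{aligned}\tag{24}
$$

*The last unit of time.* Iterate Eq. (24) on $[t-1,t]$. Its kernel is a nonnegative scalar times $F$, and $F^2=1$. Separating even and odd orders gives
$$
\mathbb E_{t-1}Q_t=\sum_{i,j}\varrho_i(t-1)\otimes\varrho_j(t-1)\,\big(h^0_{ij}F+h^1_{ij}\big).\tag{25}
$$
The coefficients $h^0,h^1\ge0$ depend on $B$, but not on $k$ or on the initial data. We claim that
$$
\frac{\beta_{t-1}(i)\beta_{t-1}(j)}{\Lambda N}\le h^0_{ij}\le h^0_{ij}+h^1_{ij}\le\frac{\Lambda\,\beta_{t-1}(i)\beta_{t-1}(j)}N.\tag{26}
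$$
For the upper bound, take $k=1$ and the initial vector $|i\rangle+|j\rangle$ in Eq. (25), and apply Eq. (23). For the lower bound, keep only the zeroth-order term
$$
\sum_{i',j'}w_{i'j'}\big(\beta_t(i')+\beta_t(j')\big)^2Z_{t-1,t}(i',i)\,Z_{t-1,t}(j',j),\tag{27}
$$
and use Lemma 6(i) and Eq. (8).

*The preceding interval.* Now let $s=t-t_0$ and normalize $G_s=1$ as in Lemma 7. This does not change $\widetilde Q_t$. Let $\alpha_i$ be proportional to $\sum_jZ_{s,t-1}(i,j)$, with $\sum_i\alpha_i\beta_{t-1}(i)=1$. Outside a negligible event, Lemma 6(ii) gives $Z_{s,t-1}(i,j)=\alpha_i\beta_s(j)(1+O(N^{-10}))$. Since each $\varrho_j$ is positive semidefinite,
$$(Z_{s,t-1}\varrho(s))_i=\alpha_i\big(1+O(N^{-10})\big).$$

Apply Eq. (24) on $[s,t-1]$. The norms of its integral term, summed against $\beta_{t-1}(i)\beta_{t-1}(i')$, total at most
$$\int_s^{t-1}\mathbb E_s\gamma_u\,du\le N^{-9/10},$$
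because $\beta_{t-1}Z_{u,t-1}=\beta_u$. Inserting this into Eq. (25) and using Eq. (26), we obtain
$$
\mathbb E_sQ_t=a_tF+b_t+O(\Lambda N^{-19/10}),\qquad a_t=\sum_{i,j}\alpha_i\alpha_jh^0_{ij},\quad b_t=\sum_{i,j}\alpha_i\alpha_jh^1_{ij}.
$$
Equation (26) gives the asserted tameness.

The future of $B$ enters $a_t$ and $b_t$ only through $\beta_t$. Each is a ratio of homogeneous quadratic polynomials in $\beta_t$ with nonnegative coefficients. By Lemma 6(ii), moving the horizon to $t+t_0$ therefore changes them by a relative amount $O(N^{-10})$, outside a negligible event. We adopt this horizon in their definition.

*Normalization.* We have $\mathbf E[\widetilde Q_t|\mathcal F_s]=\mathbb E_s[(G_t^{11})^\chi\widetilde Q_t]$. When $\|G_t-1\|\le\frac12$,
$$\|(G_t^{11})^\chi\widetilde Q_t-Q_t\|\le C_k\|G_t-1\|\gamma_t,$$
and by Lemma 7 the right side has conditional mean at most $\Lambda N^{-7/5}$. The remaining event has conditional probability at most $N^{-6}$. By Eq. (22) and the Cauchy–Schwarz inequality, it contributes at most $\Lambda N^{-3}$. The negligible events are handled by Hölder's inequality, since $\|\widetilde Q_t\|$, $a_t$ and $b_t$ are tame. ∎

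Let $\bar a$ and $\bar b$ be the means of $a_t$ and $b_t$ when the walk in Eq. (18) is stationary, as it is for Haar-distributed $W_0$. We define
$$\Gamma_N=\bar a.$$
The bounds $N^{-1.01}\le\bar a\le N^{-0.99}$ follow from Proposition 8 and Jensen's inequality.

**Proposition 9.** *For large $N$, every interval $I\subset[2t_0,t_*-t_0]$ with $|I|\ge N^{1/2}$ satisfies*
$$
\mathbf E\,\Big\|\int_I\widetilde Q_t\,dt-|I|(\bar aF+\bar b)\Big\|\le N^{-1/5}\,\bar a|I|,\tag{28}
$$
*uniformly in $W_0$. Moreover, $0\le\bar b\le2\bar a$.*

*Proof.* The variables $\widetilde Q_t-\mathbf E[\widetilde Q_t|\mathcal F_{t-t_0}]$ are orthogonal at separations of at least $t_0$. By Eq. (22) and Lemma 5, their $L^2$ norms are at most $N^{-0.99}$. Their integral over $I$ thus has $L^2$ norm $O(N^{-0.99}\sqrt{t_0|I|})$.

Since $\mathsf p_1\ge N^{-1-c}$, the walk in Eq. (18) forgets its initial state in time $t_0$, up to total variation $N^{-10}$. For $|t-t'|\ge3t_0$, the law of $(a_t,a_{t'})$ is therefore within $2N^{-10}$ of that of two independent stationary copies. Tameness then gives $|\mathbf E(a_t-\bar a)(a_{t'}-\bar a)|\le N^{-6}$. Hence $\int_I(a_t-\bar a)\,dt$ has $L^2$ norm $O(N^{-0.99}\sqrt{t_0|I|}+N^{-3}|I|)$, and the same holds for $b_t$. Adding the error in Proposition 8 and using $\bar a\ge N^{-1.01}$ proves Eq. (28).

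Finally, $\operatorname{Tr}\varrho_i\varrho_j\le n_in_j$ implies $\operatorname{Tr}\widetilde Q_t\le\operatorname{Tr}(\widetilde Q_tF)$. For $k=2$, Eq. (28) turns this into $2\bar a+4\bar b\le4\bar a+2\bar b+o(\bar a)$. ∎

By Girsanov's theorem and the identity $dG^{11}/G^{11}=dM^{11}$, the process
$$
M_t-\chi\int_0^t\operatorname{Tr}_2\big[\widetilde Q_u(1\otimes e_1e_1^\dagger)\big]\,du\tag{29}
$$
is a $\mathbf P$-martingale with bracket $\int\widetilde Q$. Here $e_1$ is the first basis vector of $\mathbb C^k$.

### E. Times of order the purification time: universal singular values

We now prove Theorem 1(a). Fix $0<x_1<\dots<x_m$, put $t_*=(x_m+1)/\bar a$, and let $W_0$ be Haar distributed. For positive matrices, write $G\approx G'$ if a scalar multiple of $G'^{-1/2}GG'^{-1/2}$ tends to $1$ in $\mathbf P$-probability.

*Removing the weights.* Let $\bar\beta$ be the mean of $\beta_0$. Given $B$, the isometry $W_0$ has density $(G_0^{11}/\bar\beta)^\chi\le\Lambda$ with respect to Haar measure. The Haar second moments give $\mathbf E[\|G_0/\bar\beta-1\|^2|B]\le\Lambda/N$. Together with Lemma 7, this shows that $G_{2t_0}\approx G_0\approx1$. Here the conditional estimates transfer to $\mathbf P$ because, by the same lemma, the conditional density has bounded second moment.

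Next let $t=x_l/\bar a$ and $s=t-t_0$, and let $G'$ be the Gram martingale with horizon $t$. Lemma 6(ii) gives $G'_s\approx G_s$. Lemma 7, applied to both horizons, then gives
$$
W_t^\dagger W_t=G_t'\approx G'_s\approx G_s\approx G_t.\tag{30}
$$

*The limiting diffusion.* Pass to a subsequence on which $\bar b/\bar a\to\upsilon\in[0,2]$, and use the time $x=\bar a(t-2t_0)$. By Eq. (28) and the martingale central limit theorem, the increments of Eq. (29) converge to a Hermitian Brownian motion with covariance $F+\upsilon$. This is $\mathsf H_x+\sqrt\upsilon\,\mathsf b_x1$, where $\mathsf b$ is an independent scalar Brownian motion.

The drift of $M$ converges to $\chi x(e_1e_1^\dagger+\upsilon)$. Its variation is dominated by a constant times the increasing process $\int\operatorname{Tr}(\widetilde QF)$, which has a continuous limit. The convergence is therefore locally uniform, and the stability theorem applies to Eq. (21).

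For $\chi=0$, the limit of $G$, rescaled to start at $1$, is the martingale with $dG\otimes dG=(G\otimes G)(F+\upsilon)\,dx$. By Eq. (3), it has the law of
$$
e^{\sqrt\upsilon\,\mathsf b_x-\upsilon x/2}\,K_x^{(k)\dagger}K_x^{(k)}.
$$
For $\chi=1$, the drift tilts this law by $G^{11}$. By unitary invariance, this has the same effect on the spectrum as tilting by $k^{-1}\operatorname{Tr}G$. The independent scalar factor drops out of the normalized spectrum. Hence, by Eq. (30), the normalized spectra of $W_t^\dagger W_t$ at the times $x_l/\bar a$ converge jointly to the $\pi^{(k)}(x_l)$, whatever the subsequence.

*From $k$ vectors to the full spectrum.* Let
$$\rho=\frac{K_t^\dagger K_t}{\operatorname{Tr}K_t^\dagger K_t},\qquad S=\frac Nk\,\rho^{1/2}W_0W_0^\dagger\rho^{1/2}.$$
The normalized nonzero spectra of $S$ and $W_t^\dagger W_t$ agree. Under Haar measure, each entry of $(N/k)W_0W_0^\dagger-1$ has mean square at most $1/k$. Working in the eigenbasis of $\rho$, we see that $\|S-\rho\|_{\rm HS}$ and $\operatorname{Tr}S-1$ both have mean square at most $1/k$. By (H) and the Hoffman–Wielandt inequality, the mean $\ell^2$ distance between the spectra of $\rho$ and $S/\operatorname{Tr}S$ is at most $3/\sqrt k$.

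Let $\mathcal P_N$ be the joint law of the spectra of $\rho$ at our $m$ times, and let $\mathcal P^{(k)}$ be that of the $\pi^{(k)}(x_l)$. We have shown that, in the Wasserstein distance,
$$
\limsup_{N\to\infty}\operatorname{dist}(\mathcal P_N,\mathcal P^{(k)})\le3m/\sqrt k\qquad\text{for every }k.
$$
Thus $\mathcal P^{(k)}$ is a Cauchy sequence, and $\mathcal P_N$ converges to its limit. Lemma 3 completes the proof of (a). ∎

### F. Long times: Lyapunov exponents

In Theorem 1(b), time tends to infinity before either of the other limits is taken. We can reach this regime because Eq. (28) holds for every initial frame.

Take $k=n+1$, $t_*=N^2$ and any deterministic $W_0$. Let $G^{[j]}$ and $M^{[j]}$ be the leading $j\times j$ blocks of $G$ and $M$. Since $R$ is triangular,
$$d\log\det G^{[j]}=\operatorname{Tr}dM^{[j]}-\tfrac12\operatorname{Tr}\big[(dM^{[j]})^2\big].$$
By Eqs. (28) and (29), the mean increment of $\log\det G^{[j]}$ over $[0,t_*]$ is
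$$
t_*\Big[\chi(\bar a+j\bar b)-\tfrac12(j^2\bar a+j\bar b)+o(\bar a)\Big].
$$
The end intervals $[0,2t_0]$ and $[t_*-t_0,t_*]$ contribute only $O(N^{0.03})=o(\bar at_*)$, by Eq. (22).

Let $\Phi_t=\log(R_{nn}^2/R_{n+1,n+1}^2)$, which is minus a second difference of $\log\det G^{[j]}$. Since $|\Phi_0|\le\log(\max\beta_0/\min\beta_0)$, we obtain
$$
\mathbf E\,\Phi_{t_*}=\bar at_*\big(1+\chi\delta_{n1}+o(1)\big)\qquad\text{uniformly in }W_0.\tag{31}
$$

At the horizon $\beta=1$, so $R_{t_*}$ is the triangular factor in the ordinary QR decomposition of $K_{t_*}W_0$. By Lemma 3 and compactness of the set of isometries, Eq. (31) also holds for a block of $\lfloor t_*/\epsilon^2\rfloor$ steps of the original dynamics, once $\epsilon$ is small enough depending on $N$.

Diagonal entries of QR factors multiply from block to block. After each block, the dynamics restarts from the new isometry, whose first column is the normalized evolved $\psi$. Hence Eq. (31) adds over any number of blocks. The mean growth rate of $\Phi$ per time step is therefore $\epsilon^2\bar a(1+\chi\delta_{n1}+o(1))$.

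Finally, let $W_0$ be Haar distributed. Let $W^{[j]}$ consist of its first $j$ columns, and let $V_j$ consist of the leading $j$ right singular vectors of $K=K_{\mathbf m}(t)$. Then
$$
|\det V_j^\dagger W^{[j]}|^2\le\frac{\det\big(W^{[j]\dagger}K^\dagger KW^{[j]}\big)}{\sigma_1^2\cdots\sigma_j^2}\le1.
$$
The logarithm of the left side is square integrable under Haar measure. By (H), its mean is bounded independently of $t$. The mean growth rate of $\Phi$ thus equals $2(\lambda_n-\lambda_{n+1})$, which proves (b). ∎

### G. Computation of the purification time

Under the hypotheses of (c), $\zeta=(\eta\log N)^{1/4}$ tends to zero. Apply Eq. (19) with $p=\zeta/(8\eta)$. Each ratio $Z/\mathsf p$ then lies in $[e^{-\zeta},e^\zeta]$, except with probability smaller than any power of $N$. Since $Na_t$ is tame, we may assume when computing $\bar a$ that
$$Z_{u,u+1}(i,j)=(1+o(1))/N\qquad\text{for }u=t-2,\ t-1,\ t.$$
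After a common rescaling, $\beta_t$, $\beta_{t-1}$ and $N\alpha$ all have entries $1+o(1)$. Equation (27) now gives
$$\bar a\ge(4-o(1))N^{-2}\sum_{i,j}w_{ij}.$$

Conversely, Eq. (25) with $k=1$ gives
$$
a_t\le a_t+b_t=(4+o(1))N^{-2}\sum_{i,j}w_{ij}\,\mathbb E[n_i(t)n_j(t)\,|\,B],
$$
where $n_i(t-1)=1$ for all $i$. On the event under consideration, the stationary Born density of $B$ on $[t-1,t]$ is $N^{-1}\sum_{i,j}Z_{t-1,t}(i,j)=1+o(1)$. We may therefore bound the mean using $\mathbb P$.

For $r=2$, the right side of Eq. (12), evaluated on $\phi_*(i,j)=1+\delta_{ij}$, is at most $8\eta\phi_*$. By comparison, $\mathbb E\,n_in_j\le e^{8\eta}=1+o(1)$ for $i\ne j$. Hence $\bar a\sim4N^{-2}\sum_{i,j}w_{ij}$. By Eq. (8), $\sum_i|f_i|^2\le N\eta$ is of smaller order than $\sum_{i,j}w_{ij}$, so the latter sum is asymptotic to $\sum_a\operatorname{Tr}A_a^2$. This proves (c) and completes the proof of Theorem 1. ∎

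## IV. Conclusion

We have shown that the singular-value statistics of the monitored Haar-random quantum dot also describe individual systems with time-independent local Hamiltonians. The result holds in the weak-measurement limit, for nonresonant systems that satisfy the mixing condition (5). Once the ensemble of outcomes is fixed, the Hamiltonian and the observables enter the limit only through the purification time. Nonresonance cannot be dropped: for $V=0$ in Theorem 2(i), the Kraus operators factorize and the qubits purify independently.

The main open question is whether the two limits can be exchanged. Our averaging step resolves all differences between Bohr frequencies, so it requires a measurement strength that is at least exponentially small in $L$. The argument of Ref. [5] suggests that the same statistics persist throughout the entangling phase. It would also be worthwhile to treat rare projective measurements, and to replace the worst-case quantity $\eta$ by an average over eigenstates. The latter would show how far a few atypical eigenstates, such as ordered states or many-body scars, can affect purification.
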